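# The Price of Avoiding Numerical Pivoting in Condensed Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condensed-space interior-point methods replace the indefinite KKT matrix by a positive definite one, so that the pivot sequence can be fixed before the numerical values are known. One dense constraint makes the condensed matrix dense. This paper asks how much of that loss is caused by condensation, and how much by fixing the pivots. We allow reformulations with arbitrary auxiliary variables, changes of basis, indefinite or unsymmetric values, and block pivots. Let $F$ be the operation count predicted by the symbolic factorization of the augmented matrix. With one dense constraint, the best pivot-free reformulation costs $\Theta(F^{4/3}/\log F)$ operations in the worst case. With $d\le F^{1/3}/\log F$ such constraints it costs $\Theta(dF^{4/3}/\log F)$, and with no restriction on $d$ it costs $F^{5/3}$ up to logarithmic factors. A positive definite reformulation attains the upper bounds. The lower bounds hold on problems with a diagonal Hessian and a Jacobian with entries in $\{0,\pm1\}$, which delayed pivoting solves in $O(F)$ operations.

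## 1 Introduction

An interior-point method (IPM) solves a sequence of Karush–Kuhn–Tucker (KKT) systems that share one sparsity pattern. A sparse direct solver analyzes the pattern once and builds an assembly tree. For a nonconvex problem, a pivot scheduled by this tree can turn out to be unusable. A classical solver then delays it to an ancestor node [3]. Such changes are hard to carry out on a GPU, which has motivated reformulations that never need them.

We study the least possible cost of such a reformulation. Four lines of work bear on this question.

**Condensed-space methods.** HyKKT [7, 15] and LiftedKKT [17] add a weighted Gram matrix of the Jacobian to the Hessian and apply a Cholesky factorization. Pacaud, Shin, Montoison, Schanen and Anitescu [13] analyze both methods. They report large speedups on optimal power flow, and they identify dense constraints as an intrinsic limitation of condensation. For convex problems, regularization makes the augmented matrix quasi-definite, and every pivot order is then valid [20]. For nonconvex problems, the survey [12] recommends the condensed system and notes that dense rows require separate treatment. These works leave open whether another reformulation could have both a fixed pivot sequence and the cost of the augmented system.

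**Stretching and null-space methods.** A dense row can be split into sparse pieces joined by new variables. This is the stretching technique of Grcar [8]; see also [1, 19]. Scott and Tůma [16] examine its practical limitations. Dense rows can also be removed with a sparse null-space basis [11]. Our notion of reformulation is Grcar's oversize factorization of the inverse [8, Section 2], with an added requirement on how the Hessian enters.

**Elimination on tree decompositions.** Splitting rows along a tree decomposition appears in [4, 21]. For a symmetric matrix of order $N$ and treewidth $w$, elimination is possible in $O(Nw^2)$ operations [5], and faster with fast matrix multiplication [18]. Those algorithms choose their pivots from the numerical values. Moreover, $Nw^2$ can be of order $F^{5/3}$, so width bounds do not detect the effect studied here.

**Lower bounds.** Classical lower bounds, such as those for grids [6, 10], concern all orderings of one matrix. We need a bound that survives replacing the matrix. The dimension counts we use are those underlying matroid tree-width [9]. To our knowledge, no polynomial separation was known between delayed pivoting and the whole class of pivot-free reformulations defined below.

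### 1.1 Contributions

Let $d$ be the number of constraint rows left uncondensed in the augmented matrix.

1. We construct problems on which every pivot-free reformulation needs $\Omega(dF^{4/3}/\log F)$ operations, for $1\le d\le F^{1/3}/\log F$. Delayed pivoting needs $O(F)$ on these problems, for every diagonal Hessian that gives the correct inertia.
2. We prove a matching upper bound for every sparsity pattern. The construction is a stretching; the new part is the choice of the tree and its sharp analysis. It can replace the condensed matrix in HyKKT or LiftedKKT without changing the step or the inertia test.
3. We extend the lower bound to null-space methods and to positive definite preconditioners whose quality is uniform in the penalty parameter.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and denote by $M[C]$ a principal submatrix. The vector $x_S$ agrees with $x$ on $S$ and is zero on the complement $S^c$. For a subspace $U$, we let $U(S)$ be the space of its vectors supported in $S$. Logarithms are natural unless a base is shown, and the constants in $O,\Omega,\Theta$ are absolute. We work in exact arithmetic.

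## 2 Solving KKT systems without pivoting

This section defines the cost of a factorization and the class of reformulations, and then states the main result.

### 2.1 Augmented and condensed systems

We consider the augmented and condensed matrices
$$
\mathcal K=\begin{bmatrix}K&G^\top\\ G&-\Gamma^{-1}\end{bmatrix},
\qquad K_\Gamma=K+G^\top\Gamma G. \tag{1}
$$
The symmetric matrix $K\in\mathbb R^{n\times n}$ contains the Hessian and any constraints that have already been condensed. The remaining rows form $G\in\mathbb R^{d\times n}$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)\succ0$. One may put all constraints in $G$, or only the dense ones.

The matrices factorized by HyKKT and LiftedKKT both have the form $K_\Gamma$. Inertia correction ensures $K_\Gamma\succ0$, while $K$ can be singular or indefinite.

### 2.2 Assembly trees

An *assembly tree* is a rooted tree $T$ with a set of indices $B_v$, the *front*, at each node. The nodes whose fronts contain a given index must form a nonempty connected set. That index is a *pivot* of the highest of these nodes. A matrix *fits* $T$ if the row and column indices of each nonzero lie in a common front.

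Let $b_v=|B_v|$, and let $e_v$ be the number of pivots of $v$. Let $C_v$ be the set of pivots in the subtree rooted at $v$, and put $\partial_v=B_v\setminus C_v$. Connectedness gives the following property.

> **(T)** Indices in $C_v$ occur only in fronts of the subtree of $v$, and all those fronts are contained in $C_v\cup\partial_v$.

Up to a constant factor, multifrontal elimination with classical dense kernels costs
$$
\operatorname{work}(T)=\sum_v e_vb_v^2 .
$$
The *symbolic work* of $\mathcal K$ is the least work of a tree that it fits. For every node,
$$
\operatorname{work}(T)\ge b_v^3/3. \tag{2}
$$
Indeed, list the indices of $B_v$ from the highest pivot node to the lowest. The $i$-th is eliminated in a front that contains the first $i$.

We allow arbitrary pivoting among the pivots of a single node. The elimination of $M$ then finishes without delaying a pivot if and only if every $M[C_v]$ is nonsingular.

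### 2.3 Reformulations

**Definition 1.** A *reformulation* consists of a nonsingular matrix $M\in\mathbb R^{N\times N}$, an assembly tree $T$ that it fits, and matrices $E,\widetilde E\in\mathbb R^{n\times N}$. For each $\ell\in[n]$, the front of some node $\tau(\ell)$ must contain the supports of row $\ell$ of $E$ and of $\widetilde E$. The work of the reformulation is $\operatorname{work}(T)$. We set
$$
P=EM^{-1}\widetilde E^\top,\qquad M(\Delta)=M+\widetilde E^\top\Delta E .
$$
It is a reformulation *of $K_\Gamma$* if $P=K_\Gamma^{-1}$. It is then *pivot-free* if every $M(\Delta)[C_v]$ is nonsingular for every diagonal $\Delta$ with $K_\Gamma+\Delta\succ0$. A reformulation is *definite* if $\widetilde E=E$ and $M$ is symmetric positive definite.

The support condition ensures that $M(\Delta)$ fits $T$, and it prevents work from being hidden in $E$. If $P=K_\Gamma^{-1}$ and $K_\Gamma+\Delta\succ0$, the Woodbury identity gives
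$$
EM(\Delta)^{-1}\widetilde E^\top=(K_\Gamma+\Delta)^{-1}.
$$
A pivot-free reformulation is therefore one that remains usable when the diagonal of the Hessian changes and the inertia stays correct.

Reformulations include the augmented matrix with any fixed block pivots, partial and full condensation, stretching, and changes of variables. The entries of $M$, $E$ and $\widetilde E$ may depend on $K$, $G$ and $\Gamma$ in any way.

**Lemma 2.** *Every definite reformulation of $K_\Gamma$ is pivot-free.*

*Proof.* The matrices $M^{-1/2}E^\top\Delta EM^{-1/2}$ and $K_\Gamma^{-1}\Delta$ have the same nonzero eigenvalues. These exceed $-1$ when $K_\Gamma+\Delta\succ0$. Hence $M(\Delta)$ and its principal submatrices are positive definite. ∎

### 2.4 Main result

Consider all systems (1) with $K_\Gamma\succ0$, at most $d$ rows in $G$, and symbolic work at most $F$. Let $\Psi(F,d)$ be the maximum, over these systems, of the least work of a pivot-free reformulation of $K_\Gamma$.

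**Theorem 3.** *There are constants $c,C>0$ such that, for all sufficiently large $F$ and all $d\ge1$,*
$$
c\,\min\Big\{d,\frac{F^{1/3}}{\log F}\Big\}\frac{F^{4/3}}{\log F}
\;\le\;\Psi(F,d)\;\le\;
C\,\min\big\{d,F^{1/3}\big\}\frac{F^{4/3}}{\log F}.
$$
*The upper bound is attained by a definite reformulation whose tree depends only on the sparsity pattern of $\mathcal K$.*

For comparison, plain condensation costs $\Theta(F^3)$ when $K$ is diagonal and $G$ is one dense row. We prove the upper bound in §3 and the lower bound in §4.

## 3 Condensing along the assembly tree

We first stretch the rows of $G$ along a binary tree. We then bound the cost of making an arbitrary tree binary.

### 3.1 Stretching the constraints

The next construction follows the splitting ideas of [4, 8, 21].

**Proposition 4.** *Suppose $\mathcal K$ fits a tree $T$ in which every node has at most two children. Let $d_t$ be the number of constraint indices in $B_t$. There is a symmetric matrix $M$, in the variables $x$ and auxiliary variables $u$, whose $u$-block is positive definite and whose Schur complement on $x$ is $K_\Gamma$. It fits a tree, determined by $T$, of work at most*
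$$
9\sum_t(e_t+2d_t)\,b_t^2. \tag{3}
$$

*Proof.* Let $T_i$ be the subtree of nodes whose fronts contain constraint $i$. Split the corresponding row $g_i^\top$ of $G$ as $g_i=\sum_{t\in T_i}g_{it}$, with $g_{it}$ supported in $B_t$. Introduce a variable $u_{it}$ for each $t\in T_i$ except the highest node, where we set $u_{it}=0$. Define
$$
r_{it}=g_{it}^\top x-u_{it}+\sum_{t'\in T_i\text{ child of }t}u_{it'},
$$
and let $M$ be the matrix of the quadratic form
$$
x^\top Kx+\sum_i\gamma_i\,|T_i|\sum_{t\in T_i}r_{it}^2 .
$$

The coefficients of the $u_{it}$ form the incidence matrix of the tree $T_i$. For fixed $x$, the map $(u_{it})_t\mapsto(r_{it})_t$ is therefore an affine bijection onto the hyperplane $\sum_t r_{it}=g_i^\top x$. It follows that the $u$-block is positive definite. The minimum over $u$ occurs at $r_{it}=g_i^\top x/|T_i|$ and equals $x^\top K_\Gamma x$.

In each front $B_t$, replace constraint $i$ by the at most three auxiliary variables that appear in $r_{it}$. This gives an assembly tree for $M$ with fronts of size at most $3b_t$. Each auxiliary variable occurs in two adjacent fronts and is a pivot of the upper one. Thus node $t$ has at most $e_t+2d_t$ pivots. ∎

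In particular, $M\succ0$ if and only if $K_\Gamma\succ0$. In that case $E=\widetilde E=[\,I\ \ 0\,]$ gives a definite reformulation of $K_\Gamma$.

### 3.2 Making the tree binary

A *merge tree* for a family of sets is a binary tree with these sets as leaves. Each internal node $t$ carries the union of the leaves below it, whose size we denote by $b_t$. Its *cost* is the sum of $b_t^2$ over the internal nodes. The next lemma is a Huffman-type argument.

**Lemma 5.** *Let the sets $A_1,\dots,A_r$ have a union of size at most $b$, and let $\beta_i\ge\max\{1,|A_i|\}$. They have a merge tree of cost at most $40\,b\sum_i\beta_i$.*

*Proof.* Give $A_i$ the weight $\beta_i$ rounded up to a power of two. The total weight is $\omega\le2\sum_i\beta_i$. While two current sets have equal weight, merge them and add their weights. For each power of two $h$, this creates at most $\omega/h$ sets of weight $h$, each of size at most $\min\{b,h\}$.

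Merge the remaining sets in increasing order of weight. The merge that absorbs a set of weight $h\le\omega$ has size at most $\min\{b,2h\}$. Summing over the powers of two, the cost is at most
$$
5\omega\sum_h \frac{\min\{b,h\}^2}{h}\le20\,\omega b. \qquad ∎
$$

**Proposition 6.** *If $\mathcal K$ has symbolic work at most $F$, it fits a tree with at most two children per node such that*
$$
\sum_te_tb_t^2\le F,\qquad \sum_tb_t^2=O\big(F^{4/3}/\log F\big).
$$

*Proof.* Take a tree of work at most $F$. Contract the nodes without pivots, and replace each node with several pivots by a chain. The work does not increase, and now $e_v=1$ everywhere. Thus $\sum_vb_v^2\le F$, and (2) gives $b_v\le w:=(3F)^{1/3}$.

Between each node $v$ and its children $c$, we insert a merge tree for the sets $\partial_c\subseteq B_v$, using the unions as fronts. The result is an assembly tree with the same work, because the new nodes have no pivots. It remains to choose merge trees of total cost $O(Fw/\log F)$.

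*Classes.* We partition the children of $v$ into classes. If $b_v\le F^{1/4}$, they form one class. Otherwise we proceed as follows.

- The children with $b_c>\log F$ form one class.
- For each integer $1\le\beta\le\log F$, draw $\lceil F^{1/10}\rceil$ independent random subsets of $B_v$. Each contains every index independently with probability $\pi_\beta=F^{-1/(12\beta)}$.
- A child with $b_c=\beta$ joins the class of the first of these subsets that contains $\partial_c$. If there is none, it forms a class by itself.

*Merges within classes.* Apply Lemma 5 to each class, with weights $b_c$. This charges child $c$ at most $40b_c$ times the size of the union in its class. A class with one member costs nothing.

If $b_v\le F^{1/4}$ or $b_c>\log F$, the charge is $O(b_c^2w/\log F)$. In the remaining case, condition on which subset $c$ joins. This event depends only on the draws for indices in $\partial_c$. The expected size of that subset is therefore at most
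$$
\beta+\pi_\beta w\le\beta+12\beta w/\log F,
$$
where we used $e^{-y}\le1/y$. The expected charge is again $O(b_c^2w/\log F)$. Summing over $c$ gives $O(Fw/\log F)$.

*Merges between classes.* Merge the classes of a node in any order, at cost at most $w^2$ per merge. At most $F^{1/2}$ nodes have $b_v>F^{1/4}$. A random subset contains $\partial_c$ with probability at least $F^{-1/12}$, so a child misses all subsets with probability at most $\exp(-F^{1/60})$. There are at most $F$ children. The expected cost of these merges is
$$
O\big(F^{1/2}F^{1/10}\log F\cdot w^2\big)=O\big(F^{19/15}\log F\big)=o\big(F^{4/3}/\log F\big).
$$
Some outcome of the draws has total cost at most the expectation. ∎

*Proof of the upper bound in Theorem 3.* Apply Proposition 4 to the tree of Proposition 6. By (2), $d_t\le\min\{d,(3F)^{1/3}\}$. Substituting in (3) gives the bound, and Lemma 2 shows that the reformulation is pivot-free. ∎

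### 3.3 Discussion

The quantity (3) is at most $27\sum_tb_t^3$. The overhead is therefore constant whenever $\mathcal K$ has a binary tree with $\sum_tb_t^3=O(F)$. For example, a matrix $K$ of bandwidth $\beta$ with $d\le n$ dense rows can be handled in $O(n(\beta+d)^2)$ operations.

The expensive case is a large front with many small children. The augmented matrix eliminates these children independently, whereas stretching links them. The next section shows that these links cannot be avoided.

## 4 Cost of pivot-free reformulations

We first derive two inequalities satisfied by every pivot-free reformulation. We then apply them to a specific Jacobian. Throughout this section,
$$
K_\Gamma=I+\gamma J^\top J,\qquad\gamma>0,
$$
where $J$ contains all constraint rows, condensed or not. We write $V=\operatorname{Ker}J$, $\nu=\dim V$ and $\nu(S)=\dim V(S)$.

### 4.1 Two dimension inequalities

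Given a reformulation, let $S_v$ be the set of variables $\ell$ for which $\tau(\ell)$ lies in the subtree of $v$. By (T), the rows of $E$ indexed by $S_v$ are supported in $C_v\cup\partial_v$, and the other rows vanish on $C_v$.

**Proposition 7.** *Every pivot-free reformulation of $I+\gamma J^\top J$ has the following properties.*

*(a) For each node $v$,*
$$
\nu-\nu(S_v)-\nu(S_v^c)\le2b_v .
$$

*(b) Let $t_1,\dots,t_r$ be descendants of $v$ with disjoint subtrees, and put $X=(C_v\cup\partial_v)\setminus\bigcup_iC_{t_i}$. Then*
$$
\nu(S_v)-\sum_i\nu(S_{t_i})\le|X| .
$$

*Proof.* Put $M_0=M(-I)$. We have $M_0u=0$ if and only if $u=M^{-1}\widetilde E^\top Eu$. Also, $Px=x$ if and only if $x\in V$. Hence $E$ maps $\operatorname{Ker}M_0$ bijectively onto $V$, with inverse $M^{-1}\widetilde E^\top$.

Let $u\in\operatorname{Ker}M_0$ and $x=Eu$. If $u$ vanishes on $\partial_t$ for some node $t$, then (T) gives
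$$
Eu_{C_t}=x_{S_t},\qquad M_0u_{C_t}\ \text{is supported in }\partial_t. \tag{4}
$$

(a) Require both $u$ and $M_0u_{C_v}$ to vanish on $\partial_v$. These are at most $2b_v$ linear conditions on $u\in\operatorname{Ker}M_0$. Under them, (4) gives $u_{C_v}\in\operatorname{Ker}M_0$ and $x_{S_v}\in V$. Thus $x\in V(S_v)\oplus V(S_v^c)$, and this sum has codimension at most $2b_v$ in $V$.

(b) Choose $S_i'\subseteq S_{t_i}$ indexing a maximal linearly independent set of columns of $J$. Then $|S_{t_i}\setminus S_i'|=\nu(S_{t_i})$.

Suppose the inequality fails. By counting dimensions, there is a nonzero $x=Eu\in V(S_v)$, with $u\in\operatorname{Ker}M_0$, such that $u$ vanishes on $X$ and $x$ vanishes on every $S_{t_i}\setminus S_i'$. Since $x$ is nonzero and supported in $S_v$, the vector $u$ does not vanish on all of $C_v\cup\partial_v$. Hence $u':=u_{C_{t_i}}\ne0$ for some $i$.

Let $\Delta$ be diagonal, equal to $-1$ on $S_i'$ and to $0$ elsewhere. The columns of $J$ indexed by $S_i'$ are independent, so
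$$
K_\Gamma+\Delta=(I+\Delta)+\gamma J^\top J\succ0 .
$$
Since $\partial_{t_i}\subseteq X$, we may apply (4) at $t_i$. It shows that $Eu'$ is supported in $S_i'$, so $(I+\Delta)Eu'=0$. Therefore $M(\Delta)u'=M_0u'$, which vanishes on $C_{t_i}$ by (4). Thus $M(\Delta)[C_{t_i}]$ is singular, a contradiction. ∎

### 4.2 A family of hard instances

Let $w$ be a sufficiently large integer, and set
$$
k=\lceil10\log_2w\rceil,\qquad m=\lfloor w^3/k^2\rfloor,\qquad s=\lceil10w/k\rceil .
$$
Then $s\le w$ and $m/s=\Theta(w^2/\log w)$, so we may assume $m/s\ge96w$. Fix $1\le d\le s$. We use the standard random construction of a disperser; see [14].

**Lemma 8.** *There are nonempty sets $A_1,\dots,A_m\subseteq[w]$, each of size at most $k$, such that any $s$ of them cover more than $3w/4$ elements.*

*Proof.* Form each set from $k$ independent uniform draws. The probability that some $s$ sets avoid some set of at least $w/4$ elements is at most $m^s2^w(3/4)^{ks}$. Since $m\le2^{0.3k}$ and $3/4<2^{-0.41}$, this is at most $2^{w-0.11ks}<1$. ∎

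The instance has $w$ linking variables $z_a$ and $m$ *blocks*. Block $j$ consists of a variable $y_j$ and two variables $p_{ja},q_{ja}$ for each $a\in A_j$. The constraints are
$$
p_{ja}+q_{ja}-y_j-z_a=0\qquad(j\in[m],\ a\in A_j), \tag{5}
$$
$$
\sum_{j}\ \sum_{a\in A_j,\ a\equiv i\ (\mathrm{mod}\ d)}p_{ja}=0\qquad(i\in[d]), \tag{6}
$$
where empty sums are dropped. Let $H$ and $G$ be the Jacobians of (5) and (6). Stacking them gives a matrix $J$ of full row rank. In (1) we take $K=I+\gamma H^\top H$ and $\Gamma=\gamma I$. For $d=1$ there is one dense row, and every other row has four nonzeros.

**Proposition 9.** *This instance has symbolic work at most $22w^3$. For every diagonal $\Delta$ with $K_\Gamma+\Delta\succ0$, the augmented matrix with leading block $K+\Delta$ can be factorized in $O(w^3)$ operations using delayed pivots.*

*Proof.* Use a tree with three levels.

- The root front contains the linking variables and the multipliers of (6).
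- The root has one child per block. Its front contains $y_j$ and, for each $a\in A_j$, the variable $z_a$ and the multiplier of its residue.
- That child has one leaf per $a\in A_j$. Its front contains $p_{ja},q_{ja},y_j,z_a$ and one multiplier.

The work is at most $(2w)^3+m(2k+1)^2+50mk\le22w^3$.

The matrix $K+\Delta$ differs from a positive definite matrix by a term of rank at most $d$. It therefore has at most $d$ nonpositive eigenvalues. Distinct blocks are not coupled in $K+\Delta$, so at most $d$ blocks have a principal submatrix that is not positive definite.

Attempt the elimination of each block, and delay the whole block to the root if a nonpositive pivot appears. This adds at most $s(2k+1)=O(w)$ indices to the root. The root matrix is nonsingular because the augmented matrix is. A dense factorization with pivoting completes the elimination. ∎

### 4.3 Dimension counts

Let $g(S)$ be the number of blocks entirely contained in a set of variables $S$.

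**Lemma 10.** *The Jacobian of (5)–(6) has the following properties.*

*(a) If $s\le g(S)\le m/2$, then $\nu-\nu(S)-\nu(S^c)\ge w/2$.*

*(b) If $g(S)>m/2$, and $S_1,\dots,S_r$ are disjoint subsets of $S$ with $g(S_i)<s$, then*
$$
\nu(S)-\sum_i\nu(S_i)\ge\frac{dm}{16s}.
$$

*Proof.* Let $\rho(S)$ be the number of residues modulo $d$ that occur in the sets $A_j$ of the blocks contained in $S$. We first show that arbitrary disjoint subsets $S_1,\dots,S_r$ of any set $S$ satisfy
$$
\nu(S)-\sum_i\nu(S_i)\ \ge\ g(S)-\sum_ig(S_i)+\sum_i\rho(S_i)-2w. \tag{7}
$$

Let $U$ be the space of solutions of (5) with $z=0$. It is the direct sum of the spaces $U_j$ of solutions supported on block $j$. Imposing (6) gives $\nu(S)\ge\dim U(S)-d$.

The vector with $p_{ja}=1$, $q_{ja}=-1$ and no other nonzeros belongs to $U_j$. Its image under $G$ is the unit vector for the residue of $a$. Hence $G$ has rank at least $\rho(S_i)$ on $U(S_i)$. If $S_i$ contains $w_i$ linking variables, it follows that
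$$
\nu(S_i)\le\dim U(S_i)-\rho(S_i)+w_i .
$$
Since $d+\sum_iw_i\le2w$, the left side of (7) is at least
$$
\sum_j\Big[\dim U_j(S)-\sum_i\dim U_j(S_i)\Big]+\sum_i\rho(S_i)-2w .
$$

Each bracket is nonnegative. Suppose it is zero for a block contained in $S$. Then $U_j=\bigoplus_iU_j(S_i)$, so each nonzero vector of $U_j$ with minimal support is supported in a single $S_i$. The sets $\{p_{ja},q_{ja}\}$ and the set $\{y_j\}\cup\{q_{ja}:a\in A_j\}$ are minimal supports. The last meets all the others, and together they cover the block. The block therefore lies in a single $S_i$. Thus at least $g(S)-\sum_ig(S_i)$ brackets are positive, which proves (7).

(a) If $g(S^c)<s$, apply (7) to the partition of all variables into $S$ and $S^c$. The resulting bound is at least $m/2-s-2w\ge w/2$.

Otherwise, let $R\subseteq[w]$ be the set of elements covered both by a block in $S$ and by a block in $S^c$. Lemma 8 gives $|R|>w/2$. The map $x\mapsto(z_a)_{a\in R}$ sends $V$ onto $\mathbb R^R$, since we may take any $z$ with $y=0$, $p=0$ and $q_{ja}=z_a$. By (5), a vector of $V$ that vanishes on block $j$ has $z_a=0$ for all $a\in A_j$. The map therefore vanishes on $V(S)\oplus V(S^c)$, which has codimension at least $|R|$ in $V$.

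(b) Put $h=\sum_ig(S_i)$. Collect the sets $S_i$ into groups, closing a group as soon as its values $g(S_i)$ sum to at least $s$. Each such sum is below $2s$, so at least $h/(2s)-1$ groups are closed.

The blocks of a closed group cover more than $3w/4$ elements. A residue class has at most $2w/d$ elements, so each closed group contributes at least $3d/8$ to $\sum_i\rho(S_i)$. Using $h\le g(S)$ and $d\le s\le w$ in (7), we obtain
$$
\nu(S)-\sum_i\nu(S_i)\ \ge\ g(S)-h+\frac{3d}{16s}h-3w\ \ge\ \frac{3dm}{32s}-3w\ \ge\ \frac{dm}{16s}. \qquad ∎
$$

### 4.4 Lower bound on the work

**Theorem 11.** *For the instance (5)–(6) and any $\gamma>0$, every pivot-free reformulation of $K_\Gamma$ has work at least*
$$
\frac{d\,m\,w^2}{512\,s}=\Omega\Big(\frac{d\,w^4}{\log w}\Big).
$$

*Proof.* The function $t\mapsto g(S_t)$ is nondecreasing toward the root, where it equals $m$. Choose a node $v$ with $g(S_v)>m/2$ whose proper descendants all have $g(S_t)\le m/2$.

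Call a proper descendant $t$ of $v$ *heavy* if $g(S_t)\ge s$. Proposition 7(a) and Lemma 10(a) give $b_t\ge w/4$ for every heavy node.

Let $t_1,\dots,t_r$ be the highest proper descendants of $v$ that are not heavy. The set $X$ of Proposition 7(b) then consists of $B_v$ and the pivots of the heavy nodes. By Lemma 10(b),
$$
b_v+\sum_{t\text{ heavy}}e_t\ \ge\ \frac{dm}{16s}.
$$
If the sum over heavy nodes is at least $dm/(32s)$, these nodes contribute at least $\frac{dm}{32s}(w/4)^2$ to the work. Otherwise $b_v\ge dm/(32s)\ge3w$, and (2) gives work at least $3w^2dm/(32s)$. ∎

*Proof of the lower bound in Theorem 3.* Take $w=\lfloor(F/22)^{1/3}\rfloor$, so that $s=\Theta(F^{1/3}/\log F)$. Build the instance with $\min\{d,s\}$ in place of $d$. Its symbolic work is at most $F$ by Proposition 9, and Theorem 11 gives the bound. ∎

**Remark (exact constraints).** For $\gamma=\infty$, take $P$ to be the orthogonal projector onto $V$. Require nonsingular pivot blocks whenever $I+\Delta$ is positive definite on $V$. The fixed vectors of $P$ still form $V$, and the shifts in the proof of Proposition 7 still qualify. Theorem 11 therefore holds unchanged. In particular, it covers the null-space method $M=Z^\top Z$, $E=\widetilde E=Z$, for every basis $Z$ of $V$.

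### 4.5 Preconditioners

A definite reformulation does not become cheaper if it only has to approximate $K_\Gamma$ spectrally. Let $\sigma>0$ be the least singular value among all submatrices formed by linearly independent columns of $J$. It does not depend on $\gamma$.

**Proposition 12.** *The conclusions of Proposition 7 and Theorem 11 hold for every definite reformulation satisfying*
$$
K_\Gamma^{-1}\preceq P\preceq\kappa K_\Gamma^{-1},\qquad\kappa\le\gamma\sigma^2 .
$$

*Proof.* Let $D_1,\dots,D_r$ be disjoint sets of indices, no two of which meet a common front. Let $S_1,\dots,S_r$ be disjoint sets of variables such that the rows of $E$ outside $S_i$ vanish on $D_i$. Write $E_i$ for the columns of $E$ indexed by $D_i$, and put $D=\bigcup_iD_i$. Block inversion gives
$$
P=\sum_iR_i+(EY)\Sigma^{-1}(EY)^\top,\qquad
R_i=E_iM[D_i]^{-1}E_i^\top,\qquad
Y=\begin{bmatrix}-M[D]^{-1}M_{D,D^c}\\ I\end{bmatrix},
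$$
where $\Sigma\succ0$ is the Schur complement of $M[D]$. In particular $0\preceq R_i\preceq\kappa K_\Gamma^{-1}$, which implies $R_iK_\Gamma R_i\preceq\kappa R_i$.

We claim that $R_i$ has at most $\nu(S_i)$ eigenvalues in $[1,\infty)$. The corresponding eigenvectors are supported in $S_i$. If there were more, their span would contain a nonzero $x$ supported on a maximal independent set of columns of $J$ within $S_i$. Write $x=R_if$ with $f$ in that span. Then $f^\top R_if\le\|x\|^2$, and
$$
(1+\gamma\sigma^2)\|x\|^2\le x^\top K_\Gamma x\le\kappa f^\top R_if\le\kappa\|x\|^2,
$$
a contradiction.

Every $x\in V$ with $(EY)^\top x=0$ satisfies $\sum_ix^\top R_ix=x^\top Px\ge\|x\|^2$. The $R_i$ act on disjoint sets of variables, so these vectors form a space of dimension at most $\sum_i\nu(S_i)$.

For Proposition 7(a), take $D_1=C_v$ and $D_2=(C_v\cup\partial_v)^c$, with variable sets $S_v$ and $S_v^c$. Then $(EY)^\top x=0$ imposes at most $|\partial_v|$ conditions.

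For Proposition 7(b), take $D_i=C_{t_i}$, with variable sets $S_{t_i}$. If $x\in V(S_v)$, then (T) shows that $(EY)^\top x$ is supported in $X$. There are thus at most $|X|$ conditions.

The proof of Theorem 11 uses the reformulation only through these two inequalities. ∎

### 4.6 Discussion

A singular pivot block may look like an exceptional event, but it affects nearby Hessians too. Suppose $M(\Delta_0)[C_v]$ is singular while $K_\Gamma+\Delta_0\succ0$. The Schur complement of $M(\Delta)[C_v]$, wherever it exists, has determinant $\det M(\Delta)/\det M(\Delta)[C_v]$. Its entries are therefore unbounded as $\Delta\to\Delta_0$, although the condition number of $K_\Gamma+\Delta$ stays bounded. A small fixed regularization $\delta I$ only moves the breakdown to $\Delta_0-\delta I$.

The lower bound concerns the reformulations of Definition 1, with work measured on an assembly tree. It does not cover:

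- algorithms that modify small pivots and correct the solution afterwards;
- factorizations that use a Hessian entry in several independent places or nonlinearly;
- LU factorizations that exploit an unsymmetric pattern;
- Krylov methods that tolerate a few outlying eigenvalues.

## 5 Conclusion

This paper determines how much work a fixed pivot sequence can add to the solution of a KKT system. With one dense constraint, plain condensation can raise the work from $F$ to $F^3$. Stretching along a suitable tree always reduces it to $O(F^{4/3}/\log F)$, and no pivot-free reformulation does better in the worst case. With arbitrarily many constraints, the optimal exponent is $5/3$. Cholesky factorization attains both exponents, so indefinite matrices and fixed block pivots do not improve them.

Two questions remain. For $d>F^{1/3}/\log F$, the bounds of Theorem 3 differ by a factor of up to $\log F$. We have also not analyzed rounding errors in the stretched matrix, to which the error analysis of [13] would need to be adapted.
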